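# A Note on an Elementary Proof of Exact Semidefinite Reformulations for Two Variants of the Trust-Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly, Ouyang and Yang gave semidefinite representations of the lifted convex hulls of two sets: the intersection of two balls of positive radius, and the intersection of the unit ball with a set $\{\mathbf x \mid \|\mathbf x\|\le \mathbf b^T\mathbf x-a\}$. Their proof rests on two earlier convex hull theorems. We give a short, self-contained proof of both representations. It factors a feasible matrix once, pairs each infeasible column with each feasible one along a chord of a second-order cone, and adds up the resulting identities. The same argument proves the exactness of Burer's non-disjunctive formulations for these two sets.

**Keywords:** Lifted convex hull, Second-order cone, Semidefinite programming, Trust-region subproblem

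## 1 Introduction

The trust-region subproblem asks for the minimum of a possibly nonconvex quadratic function over a ball. Its standard semidefinite relaxation is exact, but exactness can fail once a second constraint is added. Following a computational study by Eltved and Burer [4], Kelly, Ouyang and Yang [7] considered the problems

$$\min\{\mathbf x^TH\mathbf x+2\mathbf g^T\mathbf x \mid \|\mathbf x\|\le 1,\ \|\mathbf x-\mathbf c\|\le a\} \tag{1}$$

and

$$\min\{\mathbf x^TH\mathbf x+2\mathbf g^T\mathbf x \mid \|\mathbf x\|\le 1,\ \|\mathbf x\|\le \mathbf b^T\mathbf x-a\}, \tag{2}$$

where $H$ is symmetric, $\mathbf g,\mathbf c,\mathbf b\in\mathbb R^n$ and $a\in\mathbb R$. Their main results [7, Propositions 5 and 7] are semidefinite representations of the lifted convex hulls of the two feasible regions, with trivial configurations excluded.

The proof in [7] cuts each region by a hyperplane and quotes the hulls of the pieces, so its difficulty lies in two imported theorems. One concerns a ball cut by a halfspace and is due to Sturm and Zhang [11] (see also [3]). The other, due to Jin et al. [6], concerns a truncated second-order cone representable set. Burer [2] later found exact formulations of (1) and (2) with a single matrix variable. He shows that all extreme rays of his relaxation have rank one, through a sequence of lemmas that includes Pataki's rank bound [10] and a three-case analysis for one linear inequality. Kılınç-Karzan and Sun [8] build on those results.

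The contribution of this note is a direct proof. One statement, Proposition 3, covers all four pieces that occur in [7]. The statement is known (compare [11, 6] and [2, Lemma 3]), but we prove it by writing down a decomposition, using only a matrix factorization and the product of the roots of a quadratic. There is no appeal to extreme rays, rank bounds, duality, limits, or the rank-one decomposition lemma of [11]. We obtain the representation for (1) whenever $a>0$, and the one for (2) for all data. This includes every case treated in [7].

The closest earlier argument is the procedure of Sturm and Zhang [11] and Ye and Zhang [12], of which [5, Section 2.1] gives an account. Two of our ingredients come from it: splitting off the column determined by the linear constraint, and moving that column along a line to the boundary of the cone. In the version of Ye and Zhang, one boundary point is kept, and its optimality is deduced from complementary slackness within a case analysis. We keep both boundary points, compute their weights, and sum over all pairs of a feasible and an infeasible column. This pairing is modeled on the double description method [9]. To our knowledge it has not been used for these hulls, and it is what removes the remaining machinery.

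Section 2 contains the decomposition, and Section 3 deduces the two representations. Section 4 treats Burer's formulations, and Section 5 concludes.

**Notation.** We write $\mathcal S^n$ for the real symmetric $n\times n$ matrices, $A\bullet B=\operatorname{tr}(AB)$ for their inner product, and $\mathbf e_k$ for the $k$th unit vector. Vectors in $\mathbb R^{n+1}$ are columns written as $(t,\mathbf x)$. A cone is a nonempty set closed under multiplication by nonnegative scalars; it need not be convex.

## 2 The lifted convex hull

The lifted convex hull of $\mathcal F\subseteq\mathbb R^n$ is

$$\mathcal C(\mathcal F):=\operatorname{conv}\{(\mathbf x,\mathbf x\mathbf x^T)\mid \mathbf x\in\mathcal F\}.$$

Minimizing $\mathbf x^TH\mathbf x+2\mathbf g^T\mathbf x$ over $\mathcal F$ amounts to minimizing the linear function $H\bullet X+2\mathbf g^T\mathbf x$ over $\mathcal C(\mathcal F)$.

We work with a homogeneous version of this hull. For a cone $D\subseteq\mathbb R^N$, let $\mathcal M(D)$ be the set of finite sums of matrices $\mathbf w\mathbf w^T$ with $\mathbf w\in D$. This set is a convex cone, and unions of cones turn into sums.

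**Lemma 1.** *Let $D_1,D_2\subseteq\mathbb R^{n+1}$ be cones whose nonzero points $(t,\mathbf x)$ all have $t>0$, and let $\mathcal F=\{\mathbf x\mid(1,\mathbf x)\in D_1\cup D_2\}$. Then*

$$(\mathbf x,X)\in\mathcal C(\mathcal F)\iff\begin{pmatrix}1&\mathbf x^T\\ \mathbf x&X\end{pmatrix}\in\mathcal M(D_1)+\mathcal M(D_2).$$

*Proof.* The nonzero points of $D_1\cup D_2$ are the vectors $t(1,\mathbf u)$ with $t>0$ and $\mathbf u\in\mathcal F$. Hence $\mathcal M(D_1)+\mathcal M(D_2)$ consists of the sums $\sum_k t_k^2(1,\mathbf u_k)(1,\mathbf u_k)^T$ with $\mathbf u_k\in\mathcal F$. The top left entry of such a sum is $\sum_k t_k^2$. ∎

Now fix any matrix $A$ with $N$ columns and any $\mathbf r,\boldsymbol\ell\in\mathbb R^N$. Put

$$K=\{\mathbf w\mid\|A\mathbf w\|\le\mathbf r^T\mathbf w\},\qquad Q=\mathbf r\mathbf r^T-A^TA,\qquad \phi(\mathbf w)=\mathbf w^TQ\mathbf w, \tag{3}$$

and let $D=\{\mathbf w\in K\mid\boldsymbol\ell^T\mathbf w\ge0\}$. The cone $K$ is closed and convex, and $\phi(\mathbf w)\ge0$ exactly when $\mathbf w\in K$ or $-\mathbf w\in K$.

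**Lemma 2.** *If $\mathbf v\in D$, $\boldsymbol\ell^T\mathbf z=0$ and $\phi(\mathbf z)<0$, then*

$$|\phi(\mathbf z)|\,\mathbf v\mathbf v^T+\phi(\mathbf v)\,\mathbf z\mathbf z^T\in\mathcal M(D).$$

*Proof.* This is clear if $\phi(\mathbf v)=0$, so assume $\|A\mathbf v\|<\mathbf r^T\mathbf v$. The set $\{s\mid\mathbf v+s\mathbf z\in K\}$ is then a closed interval with $0$ in its interior, and it is bounded because $\phi(\mathbf z)<0$. Write it as $[-\alpha,\beta]$. The inequality defining $K$ is tight at both ends, so $-\alpha$ and $\beta$ are the roots of the quadratic $s\mapsto\phi(\mathbf v+s\mathbf z)$. Thus $\alpha\beta=\phi(\mathbf v)/|\phi(\mathbf z)|$. Since $\boldsymbol\ell^T\mathbf z=0$, both ends of the chord lie in $D$, and

$$\mathbf v\mathbf v^T+\alpha\beta\,\mathbf z\mathbf z^T=\frac{\beta}{\alpha+\beta}(\mathbf v-\alpha\mathbf z)(\mathbf v-\alpha\mathbf z)^T+\frac{\alpha}{\alpha+\beta}(\mathbf v+\beta\mathbf z)(\mathbf v+\beta\mathbf z)^T.$$

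Multiply by $|\phi(\mathbf z)|$. ∎

**Proposition 3.** $\mathcal M(D)=\{W\succeq0\mid Q\bullet W\ge0,\ W\boldsymbol\ell\in K\}.$

*Proof.* The right side is a convex cone containing $\mathbf w\mathbf w^T$ for every $\mathbf w\in D$, so it contains $\mathcal M(D)$.

Conversely, let $W$ belong to the right side and write $W=VV^T$ with $V$ square. After multiplying $V$ on the right by an orthogonal matrix, we have $V^T\boldsymbol\ell=\sigma\mathbf e_1$ with $\sigma\ge0$. Every column of $V$ is then orthogonal to $\boldsymbol\ell$, except the first when $\sigma>0$. In that case the first column equals $W\boldsymbol\ell/\sigma$ and lies in $D$. A column orthogonal to $\boldsymbol\ell$ with $\phi\ge0$ also lies in $D$, up to sign. Therefore

$$W=\sum_i\mathbf v_i\mathbf v_i^T+\sum_j\mathbf z_j\mathbf z_j^T,\qquad \mathbf v_i\in D,\quad\boldsymbol\ell^T\mathbf z_j=0,\quad\phi(\mathbf z_j)<0. \tag{4}$$

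If there is no $\mathbf z_j$, we are done. Otherwise, let $\gamma=\sum_i\phi(\mathbf v_i)$ and $\delta=\sum_j|\phi(\mathbf z_j)|>0$. Then $\gamma-\delta=Q\bullet W\ge0$, and

$$\gamma W=(\gamma-\delta)\sum_i\mathbf v_i\mathbf v_i^T+\sum_{i,j}\Big(|\phi(\mathbf z_j)|\,\mathbf v_i\mathbf v_i^T+\phi(\mathbf v_i)\,\mathbf z_j\mathbf z_j^T\Big). \tag{5}$$

By Lemma 2, every term on the right belongs to $\mathcal M(D)$. Since $\gamma>0$, so does $W$. ∎

## 3 Semidefinite reformulations

It remains to substitute the data of (1) and (2). In both cases we use the partition of [7], in the homogeneous form

$$D_1=\{\mathbf w\in K_1\mid\boldsymbol\ell^T\mathbf w\ge0\},\qquad D_2=\{\mathbf w\in K_2\mid-\boldsymbol\ell^T\mathbf w\ge0\}.$$

Here $K_1=\{(t,\mathbf x)\mid\|\mathbf x\|\le t\}$, while $\boldsymbol\ell$ and the cone $K_2$ of the form (3) depend on the problem. Let $Q_1,Q_2$ be the matrices that (3) assigns to $K_1,K_2$.

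If $D_1,D_2$ satisfy the hypothesis of Lemma 1, then that lemma and Proposition 3 show that $(\mathbf x,X)\in\mathcal C(\mathcal F)$ if and only if there are matrices

$$W_1=\begin{pmatrix}\lambda&\mathbf y_1^T\\ \mathbf y_1&Y_1\end{pmatrix}\succeq0,\qquad W_2=\begin{pmatrix}1-\lambda&\mathbf y_2^T\\ \mathbf y_2&Y_2\end{pmatrix}\succeq0,\qquad(\mathbf x,X)=(\mathbf y_1,Y_1)+(\mathbf y_2,Y_2), \tag{6}$$

such that

$$Q_1\bullet W_1\ge0,\qquad W_1\boldsymbol\ell\in K_1,\qquad Q_2\bullet W_2\ge0,\qquad -W_2\boldsymbol\ell\in K_2. \tag{7}$$

Note that (6) forces $\lambda\in[0,1]$.

### 3.1 Two ball constraints

Let $\mathcal F_{TB}$ be the feasible region of (1), and set $q=1+\mathbf c^T\mathbf c-a^2$. The following is [7, Proposition 5]. The nontrivial cases considered there all have $a>0$.

**Proposition 4.** *Let $a>0$. Then $(\mathbf x,X)\in\mathcal C(\mathcal F_{TB})$ if and only if there exist $\lambda\in[0,1]$ and $(\mathbf y_1,Y_1),(\mathbf y_2,Y_2)\in\mathbb R^n\times\mathcal S^n$ satisfying (6) and*

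$$\begin{aligned}
&\operatorname{tr}(Y_1)\le\lambda,\\
&\|2Y_1\mathbf c-q\mathbf y_1\|\le2\mathbf c^T\mathbf y_1-q\lambda,\\
&\operatorname{tr}(Y_2)-2\mathbf c^T\mathbf y_2+(\mathbf c^T\mathbf c-a^2)(1-\lambda)\le0,\\
&\|2Y_2\mathbf c-q\mathbf y_2-2\mathbf c\mathbf c^T\mathbf y_2+q(1-\lambda)\mathbf c\|\le a\big(q(1-\lambda)-2\mathbf c^T\mathbf y_2\big).
\end{aligned}$$

*Proof.* Take $K_2=\{(t,\mathbf x)\mid\|\mathbf x-t\mathbf c\|\le at\}$ and $\boldsymbol\ell=(-q,2\mathbf c)$. Since $a>0$, the nonzero points of $K_1$ and $K_2$ have $t>0$. We have

$$\boldsymbol\ell^T(1,\mathbf x)=(\|\mathbf x\|^2-1)-(\|\mathbf x-\mathbf c\|^2-a^2).$$

So the first ball constraint implies the second where this quantity is nonnegative, and the second implies the first where it is nonpositive. Hence $\mathcal F_{TB}=\{\mathbf x\mid(1,\mathbf x)\in D_1\cup D_2\}$, as in [1]. For $W=\begin{pmatrix}\tau&\mathbf y^T\\ \mathbf y&Y\end{pmatrix}$,

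$$\begin{aligned}
W\boldsymbol\ell&=(2\mathbf c^T\mathbf y-q\tau,\ 2Y\mathbf c-q\mathbf y),\\
Q_1\bullet W&=\tau-\operatorname{tr}(Y),\\
Q_2\bullet W&=(a^2-\mathbf c^T\mathbf c)\tau+2\mathbf c^T\mathbf y-\operatorname{tr}(Y).
\end{aligned}$$

The four conditions in (7) are therefore the four stated inequalities, in order. ∎

### 3.2 A ball and a second-order cone representable constraint

Let $\mathcal F_{SOC}$ be the feasible region of (2). The following is [7, Proposition 7], without the assumption made there that the two constraint sets meet and that neither contains the other.

**Proposition 5.** *Let $a\in\mathbb R$ and $\mathbf b\in\mathbb R^n$. Then $(\mathbf x,X)\in\mathcal C(\mathcal F_{SOC})$ if and only if there exist $\lambda\in[0,1]$ and $(\mathbf y_1,Y_1),(\mathbf y_2,Y_2)\in\mathbb R^n\times\mathcal S^n$ satisfying (6) and*

$$\begin{aligned}
&\operatorname{tr}(Y_1)\le\lambda,\\
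&\|Y_1\mathbf b-(a+1)\mathbf y_1\|\le\mathbf b^T\mathbf y_1-(a+1)\lambda,\\
&(I-\mathbf b\mathbf b^T)\bullet Y_2+2a\mathbf b^T\mathbf y_2-a^2(1-\lambda)\le0,\\
&\|Y_2\mathbf b-(a+1)\mathbf y_2\|\le-\mathbf b\mathbf b^T\bullet Y_2+(1+2a)\mathbf b^T\mathbf y_2-a(1+a)(1-\lambda),\\
&\mathbf b^T\mathbf y_2-(a+1)(1-\lambda)\le0.
\end{aligned}$$

*The last inequality is redundant.*

*Proof.* Take $K_2=\{(t,\mathbf x)\mid\|\mathbf x\|\le\mathbf b^T\mathbf x-at\}$ and $\boldsymbol\ell=(-(a+1),\mathbf b)$. Then

$$D_1\cup D_2=\big\{(t,\mathbf x)\ \big|\ \|\mathbf x\|\le\min\{t,\ \mathbf b^T\mathbf x-at\}\big\}.$$

The nonzero points of this set have $t>0$, and its slice at $t=1$ is $\mathcal F_{SOC}$. With $W$ and $Q_1$ as in the previous proof,

$$\begin{aligned}
W\boldsymbol\ell&=(\mathbf b^T\mathbf y-(a+1)\tau,\ Y\mathbf b-(a+1)\mathbf y),\\
Q_2\bullet W&=a^2\tau-2a\mathbf b^T\mathbf y-(I-\mathbf b\mathbf b^T)\bullet Y.
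\end{aligned}$$

Thus (7) consists of the first four stated inequalities. The fifth says that $\mathbf e_1^TW_2\boldsymbol\ell\le0$. It follows from the other constraints, because they give $W_2\in\mathcal M(D_2)$, and $(\mathbf e_1^T\mathbf w)(\boldsymbol\ell^T\mathbf w)\le0$ for all $\mathbf w\in D_2$. ∎

**Remark.** The proof is constructive. Given an optimal pair $W_1,W_2$ of either reformulation, formula (5) and Lemma 2 express $(\mathbf x,X)$ as a convex combination of lifted feasible points. Every point with positive weight is a global minimizer of the original problem.

## 4 The non-disjunctive formulations

Burer [2] adds one variable to (1) or (2). After homogenization, the feasible region becomes

$$D^0=\{\mathbf w\in K\mid\boldsymbol\ell_1^T\mathbf w\ge0,\ \boldsymbol\ell_2^T\mathbf w\ge0,\ (\boldsymbol\ell_1^T\mathbf w)(\boldsymbol\ell_2^T\mathbf w)=0\},$$

where $K\subseteq\mathbb R^{n+2}$ has the form (3). His exactness results [2, Theorems 1 and 2] are instances of the next proposition, which needs no new idea.

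**Proposition 6.** *Let $N\ge2$, let $K$ and $Q$ be as in (3), and let $\boldsymbol\ell_1,\boldsymbol\ell_2\in\mathbb R^N$. Then*

$$\mathcal M(D^0)=\{W\succeq0\mid Q\bullet W\ge0,\ W\boldsymbol\ell_1\in K,\ W\boldsymbol\ell_2\in K,\ \boldsymbol\ell_1^TW\boldsymbol\ell_2=0\}.$$

*Proof.* The inclusion $\subseteq$ holds as before. Let $W=VV^T$ belong to the right side, with $V$ square. The vectors $V^T\boldsymbol\ell_1$ and $V^T\boldsymbol\ell_2$ are orthogonal, so we can arrange that $V^T\boldsymbol\ell_k=\sigma_k\mathbf e_k$ with $\sigma_k\ge0$ for $k=1,2$. If $\sigma_k>0$, then column $k$ of $V$ equals $W\boldsymbol\ell_k/\sigma_k$ and lies in $D^0$. All other columns are orthogonal to both $\boldsymbol\ell_1$ and $\boldsymbol\ell_2$.

We thus obtain (4) with $\mathbf v_i\in D^0$ and $\boldsymbol\ell_1^T\mathbf z_j=\boldsymbol\ell_2^T\mathbf z_j=0$. Both linear forms are constant along $\mathbf z_j$, so the chord ends in the proof of Lemma 2 lie in $D^0$. The rest of the proof of Proposition 3 applies unchanged. ∎

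## 5 Conclusion

The representations of Kelly, Ouyang and Yang follow from the chord identity of Lemma 2 and the sum (5), and so do Burer's formulations of the same two problems. The argument relies on a factorization in which every infeasible column is orthogonal to the linear constraints. For one linear constraint such a factorization always exists, and for two it is supplied by complementarity.
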